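# A Short Proof of the Target Error Bound for Asymmetrically-Relaxed Distribution Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligning source and target encodings does not by itself ensure that a classifier transfers, since the alignment may pair examples of different classes. Wu, Winston, Kaushik and Lipton (2019) bound the target error when the latent density ratio is bounded, the encoder is Lipschitz and separates the source classes, and the target data are connected to the source data. Their proof introduces a latent labeling function for each domain and estimates the difference piece by piece. We give a three-paragraph proof that compares the source and target probabilities of a single set of misclassified encodings. Under the same hypotheses, it yields a stronger bound, which a four-point example attains.

## 1 Introduction

Classifiers are often deployed on data unlike those they were trained on. In *unsupervised domain adaptation*, the learner has labels only in a *source* domain and is evaluated in a *target* domain. Some relation between the two must be assumed (Ben-David et al., 2010b). If they share a labeling rule and the source covers the target, importance weighting applies (Shimodaira, 2000). When coverage fails, domain-adversarial methods seek an encoder under which the two domains look alike (Ganin et al., 2016).

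Wu et al. (2019) showed that exact matching forces errors when class proportions differ. They proposed asking only that the latent target density be at most $1+\beta$ times the latent source density. Their main result (Theorem 4.3 there) bounds the target error $\mathcal E_T$ in terms of the source error $\mathcal E_S$:

$$
\mathcal E_T\le(1+\beta)\mathcal E_S+3\delta_1+2(1+\beta)\delta_2+\delta_3. \tag{1}
$$

Here $\delta_1$, $\delta_2$ and $\delta_3$ are the masses on which alignment, class separation and connectedness are allowed to fail. Their geometric idea is that a chain of short steps cannot cross a wide gap. Most of their proof is spent on the integral estimates that lead from this idea to (1).

In this paper, we keep their geometric idea and dispense with those estimates. Our contributions are as follows:

- We give a short proof of (1) that invokes no earlier result and uses no conditional distributions.
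- We obtain from the same proof the stronger bound $\mathcal E_T\le(1+\beta)(\mathcal E_S+\delta_2)+\delta_3$.
- As complements, we show that this bound can hold with equality, and that its $\delta_2$ term can be dropped when the target distribution has no atoms.

## 2 Preliminaries

We follow the notation of Wu et al. (2019). The input space $(\mathcal X,d_{\mathcal X})$ and the latent space $(\mathcal Z,d_{\mathcal Z})$ are metric spaces. The sets and functions in the hypotheses are Borel measurable, and $A^c$ denotes the complement of $A$.

**Domains and errors.** The source and target are probability distributions $p_S$ and $p_T$ on $\mathcal X$, with a common labeling function $f:\mathcal X\to\{0,1\}$. A model consists of an encoder $\phi:\mathcal X\to\mathcal Z$ and a classifier $h:\mathcal Z\to\{0,1\}$. Its error on domain $U\in\{S,T\}$ is

$$
\mathcal E_U=\mathcal E_U(\phi,h)=p_U\big(\{x:h(\phi(x))\ne f(x)\}\big).
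$$

**Latent distributions.** For $A\subset\mathcal Z$, put $p_U^\phi(A)=p_U(\phi^{-1}(A))$. We write $p_S^\phi(z)$ and $p_T^\phi(z)$ for densities with respect to a common base measure, for instance $p_S^\phi+p_T^\phi$.

## 3 A Motivating Observation

We first describe the original argument, for comparison only. Let $f_U^\phi(z)$ be the conditional mean of the label in domain $U$ given the encoding $z$, and let $r_U=|h-f_U^\phi|$. Wu et al. start from

$$
\mathcal E_T=\mathcal E_S+\int p_T^\phi\,(r_T-r_S)\,\mathrm dz+\int\big(p_T^\phi-p_S^\phi\big)\,r_S\,\mathrm dz.
$$

They bound the last integral by $\beta\mathcal E_S+\delta_1$. They divide the other among three latent regions: one for each source class, and the remainder. Each class region is divided again into a source part and a target part. The source parts together cost $\delta_1+(1+\beta)\delta_2$, the target parts cost $\delta_3$, and the remainder costs another $\delta_1+(1+\beta)\delta_2$. The same exceptional sets are thus paid for several times.

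This work is needed because the conditional means average over all inputs, including the exceptional ones. We discard the exceptional inputs first. On the inputs that remain, the label is a deterministic function of the encoding, and it is *the same function in both domains*. A remaining input is therefore misclassified exactly when its encoding lies in one fixed set $W\subset\mathcal Z$, and the density ratio bound can be applied directly to that set.

## 4 Bounding the Target Error

### 4.1 The general bound

The two hypotheses below are those of Wu et al. (2019), with their numbering. Fix $L,\Delta>0$ and $\beta,\delta_1,\delta_2,\delta_3\ge0$. The first hypothesis concerns the encoder.

**Construction 4.1.** The encoder $\phi$ has three properties.

1. (*Lipschitz continuity.*) For all $x,y\in\mathcal X$, we have $d_{\mathcal Z}(\phi(x),\phi(y))\le L\,d_{\mathcal X}(x,y)$.
2. (*Relaxed alignment.*) On some set $B\subset\mathcal Z$ with $p_T^\phi(B)\ge1-\delta_1$, the densities satisfy $p_T^\phi(z)\le(1+\beta)\,p_S^\phi(z)$.
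3. (*Source separation.*) There are disjoint sets $C_0,C_1\subset\mathcal X$ with $p_S(C_0\cup C_1)\ge1-\delta_2$ such that $f=i$ on $C_i$, and the images $\phi(C_0)$ and $\phi(C_1)$ are at distance at least $\Delta$.

The second concerns only the data.

**Assumption 4.2.** (*Connectedness.*) Whenever $B_S,B_T\subset\mathcal X$ satisfy

$$
p_S(B_S)\ge1-\delta_2,\qquad p_T(B_T)\ge1-\delta_1-(1+\beta)\delta_2,
$$

some set $C_T\subset B_T$ with $p_T(C_T)\ge1-\delta_3$ has the following property. Every $x\in C_T$ begins a chain $x=x_0,x_1,\dots,x_m=x'$ of points of $C_T$ such that $x'\in B_S$, $f(x')=f(x)$, and $d_{\mathcal X}(x_{j-1},x_j)<\Delta/L$ for $j=1,\dots,m$.

**Theorem 4.3.** Suppose that $\phi$ satisfies Construction 4.1 and that Assumption 4.2 holds with the same constants. Then every classifier $h$ satisfies

$$
\mathcal E_T\le(1+\beta)\mathcal E_S+(1+\beta)\delta_2+\delta_3. \tag{2}
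$$

In particular, (1) holds, since its right side exceeds that of (2) by $3\delta_1+(1+\beta)\delta_2\ge0$.

The complete proof is in Appendix A. It applies Assumption 4.2 to the target inputs whose encodings lie both in a source class region and in $B$. Restricting to $B$ at this stage makes the density ratio bound available on all of $\phi(C_T)$, so no additive $\delta_1$ appears. The quality of the alignment still matters, because a larger $\delta_1$ makes Assumption 4.2 harder to satisfy.

### 4.2 Example attaining the bound

The two results in this subsection are not needed for Theorem 4.3. The first shows that none of the three coefficients in (2) can be lowered while the others stay fixed.

**Proposition 4.4.** Let $\varepsilon>\max\{\delta_1,\delta_2\}$ satisfy $(1+\beta)(\varepsilon+2\delta_2)+\delta_1+\delta_3<1$. There is a problem with four inputs that satisfies the hypotheses of Theorem 4.3 with $L=\Delta=1$, has $\mathcal E_S=\varepsilon$, and gives equality in (2).

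The example uses a misclassified target point that is too heavy to be left out of $B_T$. When target mass can be divided freely, one more term disappears.

**Proposition 4.5.** Under the hypotheses of Theorem 4.3, if $p_T$ is atomless, then $\mathcal E_T\le(1+\beta)\mathcal E_S+\delta_3$.

## 5 Related work

The closest work is Wu et al. (2019), whose proof of (1) is the only earlier one we know. We take from them the hypotheses, the chain argument, and the idea of applying connectedness to the preimage of the source class regions, together with the estimate of its mass. Our changes are to restrict that preimage using $B$ and to replace their risk decomposition by the single set $W$.

The other ingredients are standard. The set $W$ is where $h$ disagrees with the labels of the class regions, and comparing $h$ with a classifier that is good on both domains is the device of Ben-David et al. (2007, 2010a). Change of measure by a density ratio underlies importance weighting (Shimodaira, 2000). Johansson et al. (2019) also confine it to a well-covered part of the latent space, in a bound that retains an unobservable information-loss term.

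Among later results, Dhouib and Maghsudi (2022, Corollary 13) reach a bound for $\beta$-relaxed alignment by localization and duality. It contains an ideal joint risk, and so leaves open the cross-label matching that Assumption 4.2 controls. Cai et al. (2021) propagate labels from source to target under an expansion assumption, for classifiers trained with consistency regularization. These are different statements from (1).

## 6 Conclusions

The guarantee for asymmetrically-relaxed alignment follows from one chain argument and two uses of the density ratio bound. Arguing with sets in place of latent labeling functions shortens the proof and gives a bound that can be attained. Like the original, the result concerns population distributions. A version whose alignment and separation hypotheses can be checked from finite samples would be a useful next step.

## A Proofs

**Proof of Theorem 4.3.** Let $K_i$ be the closure of $\phi(C_i)$, so that $K_0$ and $K_1$ are Borel sets at distance at least $\Delta$. Put $C=C_0\cup C_1$ and $K=K_0\cup K_1$. Integrating the alignment condition gives

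$$
p_T^\phi(B\cap A)\le(1+\beta)\,p_S^\phi(A)\qquad\text{for every Borel }A\subset\mathcal Z. \tag{3}
$$

Take $B_S=C$ and $B_T=\phi^{-1}(B\cap K)$. Since $p_S^\phi(K^c)\le p_S(C^c)\le\delta_2$, inequality (3) yields

$$
p_T(B_T)=p_T^\phi(B)-p_T^\phi(B\cap K^c)\ge1-\delta_1-(1+\beta)\delta_2.
$$

Let $C_T\subset B_T$ be the set that Assumption 4.2 then supplies.

We claim that

$$
\phi(x)\in K_{f(x)}\qquad\text{for all }x\in C\cup C_T. \tag{4}
$$

For $x\in C$ this holds by definition. For $x\in C_T$, take its chain, which ends at some $x'\in C$ with $f(x')=f(x)$. The image of the chain lies in $K_0\cup K_1$ and, by Lipschitz continuity, has steps shorter than $\Delta$. It therefore lies entirely in one of the two sets. That set is $K_{f(x)}$, because $\phi(x')\in K_{f(x')}$.

Now let $W=\{z\in K_0:h(z)=1\}\cup\{z\in K_1:h(z)=0\}$. By (4), a point $x\in C\cup C_T$ is misclassified if and only if $\phi(x)\in W$. We use this first on $C_T$, whose image lies in $B$, then apply (3), and then use it on $C$:

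$$
\mathcal E_T\;\le\;\delta_3+p_T^\phi(B\cap W)\;\le\;\delta_3+(1+\beta)\,p_S^\phi(W)\;\le\;\delta_3+(1+\beta)(\mathcal E_S+\delta_2).\qquad\blacksquare
$$

**Proof of Proposition 4.4.** Give $\mathcal X=\{a,b,c,d\}$ and $\mathcal Z=\{0,1\}$ the metric in which distinct points are at distance $1$. Put $q=(1+\beta)(\varepsilon+\delta_2)$, let $h\equiv0$, and define:

| $x$ | $f(x)$ | $\phi(x)$ | $p_S(x)$ | $p_T(x)$ |
|---|---|---|---|---|
| $a$ | $0$ | $0$ | $1-\varepsilon-\delta_2$ | $1-q-\delta_3$ |
| $b$ | $1$ | $1$ | $\varepsilon$ | $q$ |
| $c$ | $0$ | $1$ | $\delta_2$ | $0$ |
| $d$ | $1$ | $0$ | $0$ | $\delta_3$ |

The latent density ratio is $1+\beta$ at $z=1$ and $(1-q)/(1-\varepsilon-\delta_2)\le1$ at $z=0$. Hence Construction 4.1 holds with $L=\Delta=1$, $B=\mathcal Z$, $C_0=\{a\}$ and $C_1=\{b\}$.

By the conditions on $\varepsilon$, each of $a$ and $b$ has source mass greater than $\delta_2$ and target mass greater than $\delta_1+(1+\beta)\delta_2$. Both points therefore belong to every $B_S$ and every $B_T$ allowed in Assumption 4.2, so the assumption holds with $C_T=\{a,b\}$ and $x'=x$. The misclassified points are $b$ and $d$, which gives $\mathcal E_S=\varepsilon$ and $\mathcal E_T=q+\delta_3$. $\blacksquare$

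**Proof of Proposition 4.5.** We use a classical fact (Sierpiński, 1922; see Bogachev, 2007, Section 1.12): if $\mu$ is a finite atomless measure, $A$ is measurable and $0\le t\le\mu(A)$, then $A$ has a measurable subset of measure $t$.

Keep $C$, $K$, $W$ and $B_T$ from the proof of Theorem 4.3. Put $\eta=\delta_1+(1+\beta)\delta_2$ and $G=B_T\setminus\phi^{-1}(W)$. Every correctly classified point of $C$ is mapped into $K\setminus W$, so $p_S^\phi(K^c\cup W)\le\mathcal E_S+\delta_2$. By (3),

$$
p_T(G)=p_T^\phi(B)-p_T^\phi\big(B\cap(K^c\cup W)\big)\ge1-\eta-(1+\beta)\mathcal E_S.
$$

Since $p_T(B_T)\ge1-\eta$, we can choose $R\subset B_T\setminus G$ with

$$
p_T(R)=\max\{0,\;1-\eta-p_T(G)\}\le(1+\beta)\mathcal E_S.
$$

Then $p_T(G\cup R)\ge1-\eta$, so Assumption 4.2 applies to the pair $(C,\,G\cup R)$ and supplies a set $C_T\subset G\cup R$. As $\phi(C_T)\subset K$, the proof of (4) applies to this set unchanged. A misclassified point of $C_T$ is thus mapped into $W$, so it lies outside $G$ and hence in $R$. It follows that $\mathcal E_T\le p_T(R)+\delta_3\le(1+\beta)\mathcal E_S+\delta_3$. $\blacksquare$
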